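# A Short Proof That Pruning during Training Works

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2026) state that a two-layer ReLU convolutional network trained with TopK pruning generalizes at signal-to-noise ratios (SNRs) where the dense network memorizes noise. We give a short, self-contained proof of this theorem and of their two theorems on dense training. Each takes one induction, built on a common scalar recursion. The printed statements omit hypotheses, and we show that they are false verbatim. With explicit side conditions supplied, we obtain every conclusion of the three theorems over the stated SNR ranges and the whole pruning window. The test loss bound improves to $L_{\mathcal D}\le 17L_S$.

## 1. Introduction

Removing small weights during training saves computation and can improve test performance. Ren et al. (2026) explain this in a model where each input has one signal patch and one noise patch. Dense gradient descent learns the signal at high SNR (their Theorem 4.2) and memorizes noise at low SNR (Theorem 4.3). Their central claim is that TopK pruning restores generalization at low SNR (Theorem 4.4).

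Their dense analysis uses nested inductions to balance loss derivatives across samples and to keep coefficient ratios constant. It then treats two stages of training separately. Their argument for pruning, in their Appendix I, approximates the first update and does not control how later masks depend on the noise. This leads to the question:

*How little must one know about the trajectory to prove these theorems?*

Our contributions are as follows.

- We prove both dense theorems without a loss-ratio lemma, a coefficient-ratio invariant, or a separate convergence stage (Theorems 4.2 and 4.3).
- We prove the pruning theorem with one more inequality, which holds however the mask changes (Theorem 4.4). We know of no earlier complete proof.
- We show that the printed hypotheses are insufficient, and that their over-pruning theorem is false (Proposition 4.5). Section 4 identifies every hypothesis we add.

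**Notation.** We write $q$ for the number of classes, which Ren et al. call $\mathcal T$. Fix any constant $C_0\ge1$, and let $C$ be sufficiently large in terms of $C_0$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $C_0$, never on $C$. Unmarked norms are Euclidean.

## 2. Related Work

**Signal learning and noise memorization.** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023) extended it to ReLU using the loss-ratio method of Chatterji & Long (2021) and Frei et al. (2022), and Ren et al. follow that route. We keep the decomposition and Kou et al.'s observation that initially active neurons stay active. Our Lemma C.1 is a one-sided form of a sequence comparison of Meng et al. (2024). Karhadkar et al. (2024) also control noise through a Frobenius norm, for leaky ReLU networks.

**Pruning and optimization.** Yang et al. (2025) study a random mask fixed at initialization. Repeated TopK pruning is iterative hard thresholding, and restricting to a union of supports is standard in its analysis (Blumensath & Davies, 2009). Our energy inequality combines ReLU homogeneity with convexity of the loss, as in Ji & Telgarsky (2020). The shift that absorbs the squared gradient adapts the split comparator of Wu et al. (2024).

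## 3. Problem Setup

**Definition 3.1.** Draw $y$ uniformly from $[q]$, where $q\ge2$. Independently draw $\xi\in\mathbb R^d$ with its first $q$ coordinates zero and the others i.i.d. $\mathcal N(0,\sigma_p^2)$. The input $x$ consists of the patches $\boldsymbol\mu_y=\mu e_y$ and $\xi$ in random order. Set $\mathrm{SNR}=\mu/(\sigma_p\sqrt d)$.

**Network and loss.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the logits are
$$F_j(x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},\boldsymbol\mu_y\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
The mean cross-entropy loss on $n$ independent samples is $L_S$, and the population loss is $L_{\mathcal D}$.

**Training algorithm.** Gradient descent with step size $\eta$ starts from i.i.d. $\mathcal N(0,\sigma_0^2)$ weights. Without pruning, the iterates define coefficients $\gamma,\rho$ through
$$w_{j,r}^{(t)}=w_{j,r}^{(0)}+\sum_y\gamma_{j,r,y}^{(t)}\frac{\boldsymbol\mu_y}{\mu^2}+\sum_i\rho_{j,r,i}^{(t)}\frac{\xi_i}{\|\xi_i\|^2}.$$

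**TopK pruning.** After every gradient step, each filter keeps its $K$ entries of largest magnitude and the rest become zero. Ren et al. leave the number of steps between prunings unspecified. We take it to be one, as in their Appendix I, which prunes $w^{(1)}$.

## 4. Main Results

Let $\epsilon,\delta\in(0,1/2]$, and put
$$\lambda=\frac{\eta\mu^2}{mq},\qquad \nu=\frac{\eta\sigma_p^2d}{mn},\qquad \alpha=\log\frac n\epsilon,\qquad \iota=\log\frac{dmn}\delta .$$
Here $\lambda$ and $\nu$ are the effective step sizes for signal and noise. Their ratio is $\lambda/\nu=n\,\mathrm{SNR}^2/q$.

**Condition 4.1.**

1. $d\ge Cn^2\alpha^2\log(n/\delta)$.
2. $\sigma_0\max\{\mu,\sigma_p\sqrt d\}\le (C\log(mn/\delta))^{-1/2}$.
3. $\lambda\le C_0$.
4. $n\ge Cq\log(q/\delta)$ and $m\ge C\log(n/\delta)$.

Item 4 collects the sample size and width assumptions of Ren et al.'s Appendix C, with the logarithms that the union bounds require. Given item 4, items 1–3 follow from their Condition 4.1.

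**Theorem 4.2 (signal learning).** *Assume Condition 4.1 and $n\,\mathrm{SNR}^2\ge Cq\alpha$. With probability at least $1-\delta$, dense training satisfies the following at time $T=\lceil C\log q/(\lambda\epsilon)\rceil$:*

1. *Each class $j$ has at least $m/4$ filters with $\gamma_{j,r,j}\gtrsim1$.*
2. $\max|\rho_{j,r,i}|\lesssim q\alpha/(n\,\mathrm{SNR}^2)$.
3. $L_S\le\epsilon$.
4. $L_{\mathcal D}\le17L_S$.

This covers the original range $\mathrm{SNR}\gtrsim qn^{-1/4}$ whenever $\alpha$ is at most a small multiple of $q\sqrt n$. The original proof also needs $n\,\mathrm{SNR}^2\gtrsim q\alpha$, in its equation (19). Item 4 improves the original bound $8e^4qL_S+e^{-n^2}$.

**Theorem 4.3 (noise memorization).** *Assume Condition 4.1, $n\,\mathrm{SNR}^2\le q/(C\alpha)$ and $\nu\le C_0$. With probability at least $1-\delta$, dense training satisfies the following at time $T=\lceil C\log q/(\nu\epsilon)\rceil$:*

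1. *Each sample $i$ has at least $m/4$ filters with $\rho_{y_i,r,i}\gtrsim1$.*
2. $\max|\gamma_{j,r,y}|\lesssim \alpha n\,\mathrm{SNR}^2/q$.
3. $L_S\le\epsilon$.
4. $L_{\mathcal D}\ge(\log q)/e$.

This covers $\mathrm{SNR}\lesssim1/n$ whenever $\alpha$ is at most a small multiple of $nq$. The original proof uses both extra hypotheses, up to constants, in its Lemma G.2.

**Theorem 4.4 (pruning works).** *Assume Condition 4.1, $\mathrm{SNR}\le C_0/n$ and*
$$\sqrt d/C_0\le K\le C_0\,\mu^2\sqrt n/(q\sigma_p^2).$$
*Assume also that $n\ge Cq\iota^2\alpha^4$ and $\sigma_0\le\eta\sigma_p/(Cmq\iota)$. With probability at least $1-\delta$, training with TopK pruning reaches a time $t\le T=\lceil\sqrt n/(\lambda\epsilon)\rceil$ at which:*

1. $L_S\le\epsilon$.
2. $L_{\mathcal D}\le17L_S\le17\epsilon$.

This window for $K$ contains the original one, and item 2 improves $O(q\epsilon)+e^{-n^2}$. The last two hypotheses are additions. The first asks for polylogarithmically many samples per class. The second quantifies a step in the original argument, which discards $w^{(0)}$ against a first update of nominal size $\eta\sigma_p/(mq)$. We do not claim that either has the weakest possible form.

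All three horizons lie within the original ones. Up to logarithms, those are at least $n\,\mathrm{SNR}^2/(\lambda\epsilon)$, $1/(\lambda\epsilon)$ and $q\sqrt n/(\lambda\epsilon)$, respectively.

**Proposition 4.5.** *Under their printed hypotheses, even with item 4 of Condition 4.1 added, Theorems 4.2–4.5 of Ren et al. all have counterexamples. Theorem 4.2 fails for very small $\epsilon$, Theorem 4.3 for large $\nu$, and Theorem 4.4 when $\sigma_0$ is large relative to $\eta$.*

## 5. Overview of Proof Technique

### 5.1. Key Technique 1: One Scalar Recursion

A logit splits into a signal part and a noise part. While the noise part is bounded, the correct signal logit $x$ grows at a rate of order at least $\lambda q/(q+e^x)$. This forces the residuals to decay like $1/(\lambda t)$, so their sum is $O(\alpha/\lambda)$. The same residuals drive the noise coefficients, which therefore stay $O(\nu\alpha/\lambda)$. That closes the induction at high SNR. At low SNR, signal and noise exchange roles.

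### 5.2. Key Technique 2: An Energy That Pruning Cannot Increase

Pruning destroys the decomposition into $\gamma$ and $\rho$, but it can only reduce the squared norm of the noise weights. By convexity, the growth of this energy is bounded by a noise-free loss minus the actual loss. This one inequality controls both the noise logits and the cumulative training loss. The latter keeps every noise coordinate below the growing signal coordinates, so TopK retains the signal.

## 6. Conclusion and Future Work

One recursion gives the dense theorems, and one energy inequality extends the argument to pruning. Longer intervals between prunings, the sharp initialization condition, and the correct over-pruning threshold are not settled here.

## A. Preliminary Lemmas

Let $v_{j,r}$ be $w_{j,r}$ with its first $q$ coordinates set to zero. Define
$$I_y=\{i:y_i=y\},\quad M_y=\{r:\langle w^{(0)}_{y,r},\boldsymbol\mu_y\rangle>0\},\quad M_i'=\{r:\langle w^{(0)}_{y_i,r},\xi_i\rangle>0\}.$$

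**Lemma A.1.** *Under Condition 4.1, with probability at least $1-\delta$, the following hold for all indices.*

1. $n/(2q)\le|I_y|\le2n/q$ *and* $|M_y|,|M_i'|\ge m/4$.
2. $\sigma_p^2d/2\le\|\xi_i\|^2\le2\sigma_p^2d$*, and*
$$\chi:=\max_i\sum_{k\ne i}\frac{|\langle\xi_k,\xi_i\rangle|}{\|\xi_k\|^2}\lesssim n\sqrt{\frac{\log(n/\delta)}d}\le\frac1{\sqrt C\alpha}.$$
3. $|\langle w_{j,r}^{(0)},\boldsymbol\mu_y\rangle|$, $|\langle w_{j,r}^{(0)},\xi_i\rangle|$ *and* $\sigma_p\|v^{(0)}_{j,r}\|$ *are at most* $1/2$.
4. $\|\xi_i\|_\infty\lesssim\sigma_p\sqrt\iota$ *and* $\|w^{(0)}_{j,r}\|_\infty\lesssim\sigma_0\sqrt\iota$.
5. *If $K\ge n$, any $2K$ or fewer rows of $[\xi_1,\dots,\xi_n]$ form a matrix of operator norm at most $R:=5\sigma_p\sqrt{K\iota}$.*

*Proof.* Item 1 is the binomial Chernoff bound. The Euclidean norm bounds follow from chi-square concentration. Each coordinate, and each inner product conditioned on one factor, is a centered Gaussian. Gaussian tails and a union bound thus give the rest of items 2–4.

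A standard Gaussian $k\times n$ matrix has norm above $\sqrt k+\sqrt n+z$ with probability at most $e^{-z^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). For item 5, take $z^2=6K\iota$ and a union bound over at most $d^{2K}$ row sets. ∎

We work on this event from now on.

## B. Gradient Calculation and Update Rule

Put $a_{j,r,y}=\langle w_{j,r},\boldsymbol\mu_y\rangle$. Then $F_j(x)=A_{j,y}+N_j(\xi)$, where
$$A_{j,y}=\frac1m\sum_r\sigma(a_{j,r,y}),\qquad N_j(\xi)=\frac1m\sum_r\sigma(\langle v_{j,r},\xi\rangle).$$
Let $\bar N_y$ be the average of $N_y(\xi_i)$ over $I_y$. For sample $i$, let $\ell_i$ be its loss, $c_{j,i}=\mathbb 1\{j=y_i\}-\mathrm{softmax}_j(F(x_i))$, and $g_i=c_{y_i,i}=1-e^{-\ell_i}$ its residual. Then $|c_{j,i}|\le g_i$ and $\sum_jc_{j,i}^2\le2g_i$. A gradient step adds
$$\Delta a_{j,r,y}=\frac{\eta\mu^2}{nm}\sigma'(a_{j,r,y})\sum_{i\in I_y}c_{j,i},\qquad \Delta v_{j,r}=\frac\eta{nm}\sum_ic_{j,i}\,\sigma'(\langle v_{j,r},\xi_i\rangle)\,\xi_i.\tag{1}$$
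For $j\ne y$, neither this step nor pruning increases $\sigma(a_{j,r,y})$. So at all times
$$A_{j,y}\le1/2\qquad(j\ne y).\tag{2}$$

In dense training, a step changes $\rho_{j,r,i}$ by at most $2\nu g_i$, upward if $j=y_i$ and downward otherwise. If $j=y_i$ and the filter is active on $\xi_i$, the increase is at least $\nu g_i/2$. With $P_t=\max|\rho^{(t)}_{j,r,i}|$,
$$\big|\langle v^{(t)}_{j,r}-v^{(0)}_{j,r},\xi_i\rangle-\rho^{(t)}_{j,r,i}\big|\le\chi P_t.\tag{3}$$

The function $h(x)=q/(q+e^x)$ is decreasing, and $h(x+b)\ge e^{-b}h(x)$ for $b\ge0$. If a logit vector $z$ with label $y$ has $z_j\ge0$ for $j\ne y$, its residual $g$ satisfies
$$g\ge h(z_y)/2,\qquad\text{and}\qquad g\le5h(z_y)\ \text{ if }\max_{j\ne y}z_j\le3/2.\tag{4}$$
We also use Bernoulli's inequality: for $x\ge0$,
$$\log(1+bx)\ge b\log(1+x)\ \text{ if }0\le b\le1,\quad\text{and the reverse if }b\ge1.\tag{5}$$

## C. Signal Learning

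**Lemma C.1.** *If $x_0\ge0$ and $x_{s+1}\ge x_s+\kappa h(x_s)/120$ for $s<t$, then*
$$h(x_t)\le\psi_t:=\frac2{2+(\kappa t/120-\log q)_+}.$$

*Proof.* The function $\phi(x)=x+e^x/q$ is convex with $\phi'=1/h$, so it gains at least $\kappa/120$ per step. Hence $\kappa t/120\le\phi(x_t)\le\log q+2e^{x_t}/q$. Substitute into $1/h(x_t)=1+e^{x_t}/q$. ∎

We take $\kappa=\lambda$ unless stated otherwise. For $\kappa\le C_0$, comparison with an integral gives
$$\kappa\sum_{s=0}^T\psi_s\lesssim\log q+\log(2+\kappa T)\lesssim\alpha,\tag{6}$$
where the last step holds for each horizon in Section 4.

Call a time *quiet* if $\bar N_y\le1$ for all $y$. Call a pruning *safe* if it keeps every $a_{y,r,y}$ for which $r\in M_y$ or $a_{y,r,y}>1$.

**Lemma C.2.** *Suppose times $0,\dots,t$ are quiet and any prunings that produced $W^{(1)},\dots,W^{(t)}$ were safe. Then $h(A^{(s)}_{y,y})\lesssim\psi_s$ for $s\le t$. For $r\in M_y$, the first $t+1$ gradient steps add $\gtrsim\min\{\lambda(t+1),1\}$ to $a_{y,r,y}$.*

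*Proof.* Gradient steps never decrease $a_{y,r,y}$, so it stays positive for $r\in M_y$. For such $r$, (1), (4) and Jensen's inequality give
$$\Delta a_{y,r,y}\ge\frac\lambda2\cdot\frac{h(A_{y,y})}2\,e^{-\bar N_y}\ge\frac\lambda{4e}h(A_{y,y}).$$
Set
$$x=\frac1m\Big[\sum_{r\in M_y}a_{y,r,y}+\sum_{r\notin M_y}\max\{a_{y,r,y},1\}\Big].$$
By safety, no summand decreases. Also $A_{y,y}\le x\le A_{y,y}+1$. So $x$ gains at least $\lambda h(x)/(16e)$ per step, and Lemma C.1 gives $h(A_{y,y}^{(s)})\le e\psi_s$.

For $s\le\min\{t,1/\lambda\}$ we have $A^{(s)}_{y,y}\le1/2+2\lambda s\le5/2$. Each of these steps therefore adds $\gtrsim\lambda$. ∎

**Lemma C.3.** *(a) At a quiet time with $\frac{\sigma_p}m\sum_r\|v_{j,r}\|\le1$ for all $j$, we have $L_{\mathcal D}\le17L_S$. (b) If $A_{y,y}\le1$ for all $y$, then $L_{\mathcal D}\ge(\log q)/e$.*

*Proof.* (a) Let $\ell_y^0=\log(1+\sum_{j\ne y}e^{A_{j,y}-A_{y,y}})$. By (5), $\ell_i\ge e^{-N_{y_i}(\xi_i)}\ell^0_{y_i}$. Jensen's inequality within each class gives $L_S\ge\frac1{2eq}\sum_y\ell^0_y$.

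For fresh noise, $N_j(\xi)=\sum_rb_r\sigma(G_r)$, where the $G_r$ are standard normal, $b_r\ge0$ and $\sum_r b_r\le1$. Convexity gives $\mathbb Ee^{N_j}\le\mathbb Ee^{\sigma(G_1)}\le1+\sqrt e<3$. Drop $N_y\ge0$ from the correct logit and apply Jensen's inequality and (5). This yields $L_{\mathcal D}\le\frac3q\sum_y\ell_y^0\le6eL_S$.

(b) By (5), the loss at $(y,\xi)$ is at least $-e^{-1}\log\mathrm{softmax}_y(N(\xi))$. For fixed $\xi$, its average over $y$ is at least $e^{-1}\log q$, by Jensen's inequality. ∎

**Proof of Theorem 4.2.** We show by induction that $P_t\le1/4$ for $t\le T$. Suppose this holds through time $t$. By (3), all noise logits on the sample are at most $1$, so these times are quiet. Then (2), (4) and Lemma C.2 give $g_i^{(s)}\lesssim\psi_s$ for $s\le t$. By (6),
$$P_{t+1}\lesssim\nu\sum_{s\le t}\psi_s\lesssim\nu\alpha/\lambda\le1/C.$$
This closes the induction and proves item 2.

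Item 1 follows from Lemma C.2, since $\lambda T\ge1$. Item 3 follows from $g_i^{(T)}\lesssim\psi_T\lesssim\epsilon/C$ and $\ell_i=-\log(1-g_i)$. Finally, $\sigma_p\|v_{j,r}\|\le1/2+nP_T\sqrt{2/d}\le1$, so Lemma C.3(a) gives item 4. ∎

## D. Noise Memorization

**Proof of Theorem 4.3.** Take $\kappa=\nu$. The induction hypothesis, which holds at time $0$, is
$$\max|\gamma^{(s)}|\le\tfrac12,\qquad\chi P_s\le\tfrac12,\qquad\langle v^{(s)}_{y_i,r},\xi_i\rangle>0\ \text{ for all }i\text{ and }r\in M_i'.$$
Assume it for $s\le t$, where $t\le T$. Fix $i$ and put $x_s=\frac1m\sum_r\rho^{(s)}_{y_i,r,i}$. By (2), (3) and the signs of the $\rho$'s, the wrong logits of sample $i$ are at most $3/2$. Its correct logit lies in $[x_s-1,x_s+2]$. So (4) gives
$$h(x_s)/(2e^2)\le g_i^{(s)}\le5e\,h(x_s).\tag{7}$$
The filters in $M_i'$ make $x_s$ gain at least $\nu g_i^{(s)}/8\ge\nu h(x_s)/120$ per step. Lemma C.1 therefore gives $g_i^{(s)}\lesssim\psi_s$.

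Let $\tau=\min\{\nu(t+1),1\}$. From (6) and $g_i\le1$,
$$\max|\gamma^{(t+1)}|\lesssim\lambda\alpha/\nu\le1/C,\qquad \chi P_{t+1}\lesssim\chi\min\{\nu(t+1),\alpha\}\lesssim\tau/\sqrt C.$$
For $s\le\min\{t,1/\nu\}$ we have $x_s\le2$, so $g_i^{(s)}\gtrsim1$ by (7). Hence $\rho^{(t+1)}_{y_i,r,i}\gtrsim\tau$ for $r\in M_i'$. This exceeds $\chi P_{t+1}$, so these filters remain active by (3), and the induction closes.

These bounds include items 1 and 2. Item 3 follows from $\psi_T\lesssim\epsilon/C$, and item 4 from Lemma C.3(b). ∎

## E. TopK Pruning

Set
$$\omega=\frac{\eta R^2}{mn},\qquad B=\frac{\sqrt{n/C}}\iota,\qquad E_t=\frac1\eta\sum_{j,r}\|v_{j,r}^{(t)}\|^2 .$$
The hypotheses of Theorem 4.4 give
$$K\ge n\ge q,\qquad \frac{q\sigma_p}\mu\lesssim\frac1{\sqrt n},\qquad B\ge\sqrt q\,\alpha^2,\qquad\omega\lesssim\frac\lambda{\sqrt CB}.\tag{8}$$
The second bound follows from $n\mu/\sigma_p\lesssim\sqrt d\lesssim K\lesssim\mu^2\sqrt n/(q\sigma_p^2)$, and the last from the upper bound on $K$. In particular, $\omega\le q^{-1/2}$.

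**Lemma E.1.** *Let $\ell^*_y$ be the loss, for label $y$, of the logits $(A_{j,y}-\omega\mathbb 1\{j=y\})_j$. Then $E_1\lesssim B/q$, and at every time $s\ge1$,*
$$\sum_y\bar N_y^2\le2q\omega E_s,\qquad E_{s+1}\le E_s+\frac2n\sum_i(\ell^*_{y_i}-\ell_i).\tag{9}$$

*Proof.* For $s\ge1$ the filters are $K$-sparse. Cauchy–Schwarz and Lemma A.1(5) give $\bar N_y^2\le\frac{R^2}{m|I_y|}\sum_r\|v_{y,r}\|^2$, which sums to the first inequality.

Restrict each $\Delta v_{j,r}$ to any set $J=J_{j,r}$ of at most $2K$ coordinates. By (1) and Lemma A.1(5),
$$\frac1\eta\sum_{j,r}\|(\Delta v_{j,r})_J\|^2\le\frac{2\omega}n\sum_ig_i.$$
At $s=0$, take $J=\operatorname{supp}v^{(1)}_{j,r}$. The bounds on $\sigma_0$ and $K$ then give
$$E_1\lesssim\frac{qmK\sigma_0^2\iota}\eta+\omega\lesssim\frac{\sqrt n}{C^2q\iota}+\frac1B\lesssim\frac Bq.$$

For $s\ge1$, take $J=\operatorname{supp}v^{(s)}_{j,r}\cup\operatorname{supp}v^{(s+1)}_{j,r}$, so that $\|v_{j,r}^{(s+1)}\|\le\|v_{j,r}^{(s)}+(\Delta v_{j,r})_J\|$. Expanding the square and using $z\sigma'(z)=\sigma(z)$ gives
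$$E_{s+1}\le E_s+\frac2n\sum_i\Big[\sum_jc_{j,i}N_j(\xi_i)+\omega g_i\Big].$$
Cross-entropy is convex in the logits, with gradient $(-c_{j,i})_j$. Its tangent inequality at $F(x_i)$ bounds the bracket by $\ell^*_{y_i}-\ell_i$. ∎

**Proof of Theorem 4.4.** The induction hypothesis is that, for $1\le s\le t$, we have $2q\omega E_s\le1$ and the pruning that produced $W^{(s)}$ was safe. It is empty for $t=0$. Assume it for some $t\le T$.

Times $0,\dots,t$ are quiet, by Lemma A.1(3) and (9). So Lemma C.2 applies. By (2), $\ell_y^*\le\log(1+qe^{3/2})\lesssim\alpha$. Since $\ell\le(1+\ell)(1-e^{-\ell})$ for $\ell\ge0$, (4) gives $\ell^*_y\lesssim\alpha\psi_s$ at each time $s\le t$.

*The training loss is summable.* Telescoping (9) and using (6),
$$\lambda\sum_{s=1}^tL_S(W^{(s)})\lesssim\lambda E_1+\alpha^2\lesssim B.\tag{10}$$

*The energy stays small.* For $i\in I_y$, (5) gives $\ell_i\ge e^{-N_y(\xi_i)-\omega}\ell_y^*$. Hence $\ell_y^*-\ell_i\le\ell_y^*(N_y(\xi_i)+\omega)$. Since $\sum_y\bar N_y\le\sqrt q$, (9) yields, for $1\le s\le t$,
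$$E_{s+1}-E_s\le\frac4q\sum_y\ell_y^*(\bar N_y+\omega)\lesssim\frac{\alpha\psi_s}{\sqrt q}.$$
Thus $E_{t+1}\lesssim B/q+\alpha^2/(\lambda\sqrt q)\lesssim B/(\lambda q)$. By (8), $2q\omega E_{t+1}\lesssim C^{-1/2}$, which is below $1$.

*The next pruning is safe.* Let $\tau=\min\{\lambda(t+1),1\}$. From $g_i\le\min\{1,\ell_i\}$ and (10), we get $\lambda\sum_{s=0}^t\frac1n\sum_ig_i^{(s)}\lesssim B\tau$. Pruning never enlarges a coordinate. So just before the next pruning, (1), (8) and Lemma A.1(4) give
$$\mu\|v_{j,r}\|_\infty\lesssim\mu\sigma_0\sqrt\iota+\frac{q\sigma_p\sqrt\iota}\mu B\tau\lesssim\frac\tau{\sqrt C}.$$
Here we used $\mu\sigma_0\le\lambda\sigma_p/(C\mu\iota)$ and $\lambda\lesssim\tau$.

Every $a_{y,r,y}$ that must be kept is $\gtrsim\tau$, either by Lemma C.2 or because it exceeds $1$. The corresponding weight $a_{y,r,y}/\mu$ thus exceeds every noise coordinate of its filter in magnitude. There are only $q\le K$ signal coordinates, so TopK keeps it. The induction closes.

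By (10), some $t\in[1,T]$ has $L_S\lesssim B/(\lambda T)\le\epsilon/\sqrt C$, which proves item 1. That time is quiet, and
$$\Big(\frac{\sigma_p}m\sum_r\|v_{j,r}\|\Big)^2\le\frac{\sigma_p^2\eta E_t}m\le\omega E_t\le1.$$
Lemma C.3(a) gives item 2. ∎

## F. Counterexamples to the Printed Statements

This appendix proves Proposition 4.5 and is not used above. Theorem numbers and horizons $T$ now refer to Ren et al. Take $q=2$, $\sigma_p=1$, $m=\lceil\log^2n\rceil$, a small fixed $\delta$, and $n\to\infty$. Unless stated otherwise, $\lambda$ and $\epsilon$ are small constants and $\sigma_0=1/d$. Every example satisfies both their Condition 4.1 and ours.

**Theorem 4.2.** Take $d=n^{10}$, $\mathrm{SNR}=\Theta(n^{-1/4})$ and $\epsilon=e^{-n}$. Then $\nu=\Theta(n^{-1/2})$ and $\log T=O(n)$.

Repeat Appendix D with $A_{y_i,y_i}$ added to $x_s$ and the hypothesis on $\gamma$ dropped. Since $A_{y_i,y_i}$ is nondecreasing, (7) and the growth bound still hold. They give $S_i:=\sum_{s<t}g_i^{(s)}\lesssim n/\nu$ and $P_t\lesssim n$. The induction closes because $\chi P_t=o(\nu)$, while the first step already gives $\rho_{y_i,r,i}\gtrsim\nu$ on $M_i'$. Thus, for $t\le T$,
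$$\nu S_i/8-1\le N_{y_i}(\xi_i)\le2\nu S_i+1,\qquad A_{y,y}\le\tfrac12+2\lambda\max_{k\in I_y}S_k\lesssim n^{3/2}.$$

Suppose $L_S\le\epsilon$ at time $t$, so every correct logit is at least $n/2$. Put $b=\nu S_i$. By (4), $g_k^{(s)}\lesssim e^{2b}g_i^{(s)}$ for $k\in I_{y_i}$ and $s\le t$. Hence $n\lesssim1+b+\sqrt n\,be^{2b}$, and $b\to\infty$ uniformly in $i$. It follows that $L_S=o(\max_ye^{-A_{y,y}})$.

On the other hand, $\|v_{j,r}\|\le1/2+nP_t\sqrt{2/d}\le1$. The proof of Lemma C.3 then gives $\mathbb Ee^{-N_y}\ge1/\mathbb Ee^{N_y}\ge1/3$. By (5), $L_{\mathcal D}\gtrsim\max_ye^{-A_{y,y}}\ge e^{-O(n^{3/2})}$. This contradicts $L_{\mathcal D}\le16e^4L_S+e^{-n^2}$.

**Theorem 4.3.** Take $d=n^{10}$ and $\mathrm{SNR}=n^{-2}$. At $t=0$ all $\rho$ vanish, so their item 1 fails. By Lemma C.2 and monotonicity, $\max\gamma=\Omega(1)$ for all $t\ge1$, whereas their item 2 claims $\widetilde O(n^{-3})$.

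**Theorem 4.4.** Take $d=n^{20}$, $K=\mu^2=n^{15}$, $\sigma_0=n^{-13}$ and $\eta=n^{-30}$. Then $\mathrm{SNR}=n^{-5/2}$ and $K$ lies in their window.

Put $b=\sigma_0\sqrt{\log n}$. With probability tending to one, all initial signal coordinates have magnitude at most $b$. Each filter also has at least $K$ noise coordinates of magnitude at least $3b$, since their number is binomial with mean $n^{15.5-o(1)}$.

Gradient steps move a noise coordinate by at most $(\eta T/m)\max_i\|\xi_i\|_\infty=\widetilde O(n^{-14})=o(b)$ in total. One step moves a signal coordinate by at most $\eta\mu=o(b)$. So the first mask contains only noise coordinates and never changes. Lemma C.3(b) gives $L_{\mathcal D}\ge(\log2)/e$ for all $t\le T$, contradicting their item 2.

**Theorem 4.5.** Take $K=2$, $d=\lceil e^{\sqrt n}\rceil$ and $\mu^2=\frac12\log d$. Their upper bound on $K$ is at least $d^{1-1/\pi}/2-O(\sqrt d)$, so it holds. The horizon is polynomial in $n$, so $\sum_{s\le T}\psi_s=O(\log n)$. By chi-square concentration, with probability tending to one, $\frac1n\sum_i|\xi_{i,k}|\le2$ for every coordinate $k$.

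Suppose that so far all noise logits on the sample are at most $1$ and all prunings were safe. Then $g_i^{(s)}\lesssim\psi_s$, so by (1) the next noise coordinates are $O(\mu^{-2}\log n)$. The signal coordinates that must be kept are $\Omega(1/\mu)$, so the next pruning is safe. The next noise logits are $O(\mu^{-2}\sqrt\iota\log n)=o(1)$.

By induction and Lemma C.3(a), $L_{\mathcal D}\le17L_S$ for all $t\le T$. This contradicts their claim that $L_S\le\epsilon$ and $L_{\mathcal D}=\Omega(\log q)$ hold together. ∎
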